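# HOW FAR DUAL METHODS CAN GO WITH GREEDY *P*-EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods for probabilistic constraints form convex combinations of *p*-efficient points, which can be approximated cheaply by removing scenarios greedily from a sample. We determine the best accuracy such combinations can reach as the sample size tends to infinity, when the greedy oracle may be called with every multiplier. Consider a convex problem with a Slater point and a binding separable constraint whose right-hand side is a nondegenerate Gaussian vector with $m\ge2$ components. Accuracy $\eta$ then requires $\eta^{-(m-1)/2+o(1)}$ different samples. That many independent samples also suffice, with one call each. For standard Gaussian data and probability levels tending to one, we identify the limit of the set of all oracle answers. In a model problem of growing dimension, their best combination uses the fraction $1/(4\ln(4/3))\approx0.869$ of the admissible risk.

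**Key words.** Probabilistic constraints, *p*-efficient points, Inexact oracles, Greedy algorithms, Lower bounds

**AMS subject classifications.** 90C15, 90C59, 49M29, 60G55

## 1. Introduction

Reliability requirements in hydro power, transportation and finance often lead to problems with a separable probabilistic constraint,

$$c^*:=\min\{c(x):\ x\in X,\ \mathbb P[g(x)\ge\xi]\ge p\},\tag{1.1}$$

where $\xi\in\mathbb R^m$ is random; see [10]. Writing $F$ for the distribution function of $\xi$, the constraint says that $g(x)$ belongs to $\mathcal Z:=\{v:F(v)\ge p\}$. The minimal elements of $\mathcal Z$ are the *p-efficient points*. Dual methods [6, 7] send multipliers $u\ge0$ to an oracle that minimizes $\langle u,v\rangle$ over $\mathcal Z$. They return a decision $x$ such that $g(x)$ dominates a convex combination of the answers.

Even for a finite sample, the oracle is a hard mixed-integer program [8, 9]. Van Ackooij, Berge, de Oliveira and Sagastizábal [1] therefore allow inexact answers. Their Theorem 4.1 shows that a proximal bundle method solves (1.1) up to the asymptotic oracle error $\eta^\infty$. For continuous distributions, they propose to draw $N$ scenarios, apply a greedy procedure called Heuristic h1, and restore feasibility by interpolation with a Slater point. In their benchmark the error of h1 is at most 0.5% for $N\le300$, and between 0.8% and 1.9% for $N=2000$.

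We ask how far this scheme can be improved by larger samples and better dual algorithms. The failure of one greedy run does not answer the question. A dual method may distort its multipliers to compensate for the oracle, try many of them, and keep only the good answers. What matters is the convex hull of the answers to *all* multipliers.

Earlier work on scenario removal addresses other questions. Campi and Garatti [4] prove feasibility for arbitrary removal rules, and near-optimality for optimal removal. Sharper feasibility bounds for a particular rule are given in [13]. Greedy and dual heuristics for random right-hand sides are tested in [11]. For the different task of scenario reduction, [14] constructs instances on which a greedy method has unbounded approximation ratio. Convex combinations of the answers of an approximation algorithm are used constructively in [5]. We know of no earlier lower bound for greedy removal that holds simultaneously for all multipliers.

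Our main result, Theorem 4.1, applies to every problem satisfying the assumptions of Section 2.1, with any correlation structure and any fixed $p$. With $T$ independent samples, and $N\to\infty$ first, the best possible error is

$$T^{-2/(m-1)+o(1)}.$$

In particular, with one sample the error does not tend to zero. The exponent is the one obtained when a smooth convex body is approximated by random boundary points [15]. Thus, as far as the exponent is concerned, an unlimited search over multipliers is worth no more than one blind call per sample. The lower bound concerns h1 started from the full sample. It does not apply to the variants in [1] that refine its answer with a mixed-integer solver.

Section 2 fixes the setting and describes how nearly tied scenarios hold up the heuristic, a mechanism reminiscent of invasion percolation [17]. Section 3 bounds the probability that some run comes close to a given point. Section 4 derives the lower and upper bounds for dual methods. Section 5 computes the loss exactly in a high-reliability regime.

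We write $|\cdot|$ for the maximum norm, $\mathbf 1$ for the vector of ones, $t_+:=\max\{t,0\}$, and $\Phi$ for the standard normal distribution function. Vector inequalities are componentwise. The constant $C$ may change from line to line.

## 2. The greedy oracle and preliminary concepts

### 2.1. Standing assumptions

The vector $\xi$ is Gaussian with positive definite covariance $\Sigma$, with $m\ge2$ and $p\in(0,1)$. The set $X\subset\mathbb R^n$ is convex and compact, $c:\mathbb R^n\to\mathbb R$ is convex, and $g:\mathbb R^n\to\mathbb R^m$ is concave. We assume that

$$g(x^s)>v^s\ \text{ and }\ F(v^s)>p\ \text{ for some }(x^s,v^s)\in X\times\mathbb R^m,\qquad \min_Xc<c^*.\tag{2.1}$$

The last condition says that the probabilistic constraint is binding. Fix a solution $x^*$ of (1.1) and put $v^*:=g(x^*)$.

**LEMMA 2.1 (Quadratic growth).** *We have $F(v^*)=p$. There are $u^*\ge0$ and $\mu,c_0>0$ such that*

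$$c(x)\ge c^*+\langle u^*,v-v^*\rangle\quad\text{if }x\in X\text{ and }g(x)\ge v,\tag{2.2}$$

$$\langle u^*,v-v^*\rangle\ge\mu\ln\frac{F(v)}p+c_0\min\{|v-v^*|,1\}^2\quad\text{for all }v.\tag{2.3}$$

*Proof.* The Slater condition gives a multiplier $u^*\ge0$ with $c(x)+\langle u^*,v-g(x)\rangle\ge c^*$ on $X\times\mathcal Z$. By (2.1), $u^*\ne0$. Taking $v=v^*$ yields (2.2). Taking $x=x^*$ shows that $v^*$ minimizes $\langle u^*,\cdot\rangle$ on $\mathcal Z$. Since $\nabla F>0$, it follows that $F(v^*)=p$ and $u^*=\mu\nabla\ln F(v^*)$ with $\mu>0$.

For (2.3) it now suffices to show that $\nabla^2\ln F$ is negative definite everywhere. Choose $\sigma>0$ with $Q:=(\Sigma-\sigma^2I)^{-1}\succ0$. Then $F(v)=\mathbb E\,e^{-\Psi(v-\zeta)}$, where $\zeta$ is Gaussian with covariance $Q^{-1}$ and $\Psi(y):=-\sum_j\ln\Phi(y_j/\sigma)$. The matrix $D:=\nabla^2\Psi(v-\zeta)$ is positive definite and bounded. Under the law of $\zeta$ tilted by $e^{-\Psi(v-\zeta)}$,

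$$-\nabla^2\ln F(v)=\mathbb E D-\operatorname{Cov}\nabla\Psi(v-\zeta)\succeq\mathbb E\,[D-D(D+Q)^{-1}D]\succ0.$$

Here we used the inequality $\operatorname{Var}f\le\mathbb E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$ for a density proportional to $e^{-V}$ with $\nabla^2V\succ0$; see [3, Thm. 4.1]. □

### 2.2. The heuristic and the methods built on it

Let $\xi^1,\dots,\xi^N$ be an i.i.d. sample with empirical distribution function $F_N$. Almost surely there are no ties in any component, and we assume this throughout. For a nonempty index set $I$, let $v(I)$ be the componentwise maximum of the $\xi^i$, $i\in I$. The procedure in [1, Sec. 5.1], started from the full sample, is the following.

**Heuristic h1** (Input: $u\in\mathbb R^m_+\setminus\{0\}$)

**Step 1.** Set $I_0:=\{1,\dots,N\}$ and $K:=\lfloor(1-p)N\rfloor$.

**Step 2.** In cycle $s=1,\dots,K$, obtain $I_s$ by deleting from $I_{s-1}$ an index $i$ that minimizes $\langle u,v(I_{s-1}\setminus\{i\})\rangle$.

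**Step 3.** Return $v(I_K)$.

Let $\mathcal R_N$ be the set of outputs, over all inputs $u$ and all ways of breaking ties in Step 2. Let $\mathcal W_N\supset\mathcal R_N$ be the set of all points $v(I_s)$ visited when these runs are continued until $s=N-1$.

Given $T$ independent samples of size $N$, with output sets $\mathcal R_N^1,\dots,\mathcal R_N^T$, define

$$c_{N,T}:=\min\Big\{c(x):\ x\in X,\ g(x)\ge\bar v,\ \bar v\in\operatorname{conv}\big(\{v^s\}\cup\mathcal R^1_N\cup\dots\cup\mathcal R^T_N\big)\Big\}.\tag{2.4}$$

Including $v^s$ accounts for restoration, and provides an answer to the trivial query $u=0$. No method whose decision dominates a convex combination of these answers can have cost below $c_{N,T}$. This holds regardless of its models, stepsizes and number of iterations.

### 2.3. Narrow pairs

A *$j$-pair* is an ordered pair $(i,i')$ with $\xi^i_j>\xi^{i'}_j$. Its *position* is $\xi^i_j$, its *width* is $N^2(\xi^i_j-\xi^{i'}_j)$, and its *score* is $u_j$ times its width.

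Among the remaining scenarios, the one with the largest $j$th entry *leads* component $j$. The two largest form the *leading pair* of $j$. The *gain* of cycle $s$ is $N^2\langle u,v(I_{s-1})-v(I_s)\rangle$.

Given $b\in\mathbb R^m$, a $j$-pair is *safe* if both of its scenarios are smaller than $b_l$ in every component $l\ne j$. As long as $v(I)\ge b$, these scenarios can lead no component other than $j$.

**LEMMA 2.2 (Gains).**

*(i) The gain of a cycle is the sum of the scores of the leading pairs of the components led by the removed scenario. It is positive and at least the score of every leading pair. In particular, only leaders are removed, and $F_N(v(I_s))=1-s/N$.*

*(ii) Suppose that $v(I_S)\ge b$ and that a safe $j$-pair has position $y>v_j(I_S)$. Then some cycle $s\le S$ has $v_j(I_{s-1})=y$ and gain at most the score of that pair.*

*Proof.* Deleting a scenario changes exactly the components that it leads, and each drops to the second largest entry. Together with the greedy choice and $u\neq0$, this gives the assertions on gains. A removed scenario exceeds all later points $v(I_s)$ in a component that it led, which gives the formula for $F_N$.

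In (ii), the upper scenario is removed in some cycle $s\le S$, and it then leads only $j$. The lower scenario has led no component so far, so it is still present. Now apply (i). □

The next lemma shows how safe pairs can direct a run.

**LEMMA 2.3 (Steering).** *Let $u>0$. For each $j$, let $\pi_j$ be a safe $j$-pair with position $y_j\ge b_j$. Fix $l$, and let $\sigma$ be the score of $\pi_l$. Suppose that*

- *for $j\ne l$, the score of $\pi_j$ is less than $\sigma$, and every other $j$-pair with position at least $y_j$ has score greater than $\sigma$;*
- *every $l$-pair other than $\pi_l$ with position at least $b_l$ has score greater than $\sigma$.*

*Then the run visits $y$. Afterwards only the $l$th component changes, up to and including the first point with $v_l<b_l$.*

*Proof.* While all the $\pi_j$ are intact, $v(I)\ge y\ge b$, and removing a member of one of them gains at most $\sigma$. If $v_j(I)>y_j$ for some $j$, a gain greater than $\sigma$ is available. Hence the run reaches $y$ with all these pairs intact. From then on, while $v_l\ge b_l$, the leading pair of $l$ has score at least $\sigma$. Removing a member of $\pi_j$, $j\ne l$, would gain less than $\sigma$, so these pairs stay. □

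The following is an instance of the classical Poisson limit for short distances [16]. Let $f_j$ be the density of $\xi_j$, and put

$$\tilde f_j(y):=f_j(y)\,\mathbb P[\xi_l<b_l\text{ for all }l\ne j\mid\xi_j=y].$$

This function is continuous and positive.

**LEMMA 2.4 (Poisson limit).** *Fix $W>0$. With probability tending to one, no two pairs of width at most $W$ share a scenario. The positions and widths of the safe and the unsafe $j$-pairs, $j=1,\dots,m$, converge in law on $\mathbb R\times(0,W]$ to independent Poisson processes. Their respective intensities are $\tilde f_j^2\,dy\,dw$ and $(f_j^2-\tilde f_j^2)\,dy\,dw$.*

*Proof.* The expected number of safe $j$-pairs with position in an interval $J$ and width at most $w$ is

$$N(N-1)\int_J\tilde f_j(y)\int_{y-w/N^2}^y\tilde f_j(y')\,dy'\,dy\ \longrightarrow\ w\int_J\tilde f_j^2.$$

The same computation with $f_j$ counts all $j$-pairs.

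The one- and two-dimensional marginal densities are bounded. Thus a specified pair has width at most $W$ with probability $O(N^{-2})$. Two distinct specified pairs both do with probability $O(N^{-4})$, even if they overlap or belong to different components. There are $O(N^3)$ overlapping choices, which proves the first assertion.

Pairs without a common scenario are independent. By [2, Thm. 2], such a family of indicators is asymptotically a family of independent Poisson variables with the same means, provided that the sums of $\mathbb P[A]\mathbb P[A']$ and of $\mathbb P[A\cap A']$ ($A\neq A'$) over overlapping choices tend to zero. Both sums are $O(1/N)$. Apply this to any finite partition of the positions and widths. □

## 3. Points within reach of the heuristic

A component stays at a narrow leading pair until the other components offer even smaller gains, or until another component removes one of the two scenarios. The second possibility depends on the whole history of the run, and hence on $u$. To obtain a bound for all $u$ at once, we extract from any run that reaches a given point a short list of pairs, and show that such lists are unlikely to exist.

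**THEOREM 3.1 (Hitting probability over all multipliers).** *Let $v^0\in\mathbb R^m$ and $a<m-1$. For all sufficiently small $\rho>0$,*

$$\limsup_{N\to\infty}\mathbb P\big[\,|v-v^0|\le\rho\text{ for some }v\in\mathcal W_N\big]\le\rho^a.$$

*Proof.* Translate so that $v^0=0$, and take $b=-\mathbf 1$. Fix an integer $r>m(m+1)$ such that

$$a':=(m-1)\Big(1-\frac{m(m+1)}r\Big)>a.$$

Put $\beta:=\rho^{1/r}$ and $\Lambda:=\ln^2(1/\rho)$. Constants may depend on $r$, but not on $\rho$ or $N$.

*Step 1: typical samples.* Consider three properties.

- (E1) For every $j$ and every $\ell\in[\rho,1]$, some safe $j$-pair has position in $(\ell,4\ell)$ and width at most $\Lambda/\ell$.
- (E2) Every pair has width greater than $2\Lambda\rho^m$.
- (E3) No two pairs of width at most $2\Lambda/\rho$ share a scenario.

For (E1) it suffices to find, for each $j$ and each $\ell'=2^i\rho\in[\rho,2]$, a safe $j$-pair with position in $(\ell',2\ell')$ and width at most $\Lambda/\ell'$. By Lemma 2.4, their number is asymptotically Poisson with mean at least $\Lambda\min_{[0,4]}\tilde f_j^2$. There are $O(\ln(1/\rho))$ such requirements. So for small $\rho$, (E1) fails with limiting probability at most $\rho^m$.

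By the same lemma, (E2) fails with limiting probability at most $C\Lambda\rho^m$, and (E3) fails with probability tending to zero. From now on assume (E1)–(E3), and consider any run with $|v(I_S)|\le\rho$.

*Step 2: the last cycles with small gain.* By Lemma 2.2(ii) and (E1) with $\ell=1$, for every $j$ some cycle $s\le S$ has gain at most $u_j\Lambda$. Gains are positive, so $u>0$. Normalize $\min_ju_j=1$, and define real numbers $e_j\ge0$ by

$$\beta^{-e_j}=2^{\lceil\log_2u_j\rceil},\qquad\text{so that}\qquad u_j\le\beta^{-e_j}<2u_j.$$

For each integer $k\ge0$, let $s_k$ be the last cycle $s\le S$ with gain at most $\Lambda\beta^{-k}$. These cycles exist, and $s_0\le s_1\le\cdots$. Let $\pi_{j,k}$ be the leading pair of $j$ in $I_{s_k-1}$. By Lemma 2.2(i),

$$\operatorname{width}(\pi_{j,k})\le2\Lambda\beta^{e_j-k}.\tag{3.1}$$

With $k=0$ and (E2), this gives $e_j<mr$. Moreover,

$$|v_j(I_s)|\le4\beta^{\min\{k-e_j,\,r\}}\qquad\text{if }k\ge e_j\text{ and }s_k-1\le s\le S.\tag{3.2}$$

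To see this, apply (E1) and Lemma 2.2(ii) with $\ell=\beta^{\min\{k-e_j,r\}}$. They give a cycle that starts with $v_j<4\ell$ and has gain at most $u_j\Lambda/\ell\le\Lambda\beta^{-k}$. That cycle is no later than $s_k$. Since $v_j(I_s)$ is nonincreasing and stays at least $-\rho$ for $s\le S$, (3.2) follows.

Say that $j$ *changes at $k$* if $\pi_{j,k}\ne\pi_{j,k+1}$. Let $j_k$ be a component led by the scenario removed in cycle $s_k$. We claim:

**(∗)** If $j\ne j_k$ changes at $k$, then a member of $\pi_{j,k}$ is removed in a cycle $s\in[s_k,s_{k+1})$ while leading some component $l\ne j$. This component $l$ also changes at $k$.

Indeed, let $s\ge s_k$ be the first cycle that removes a member of $\pi_{j,k}$. Since $j$ changes at $k$, we have $s<s_{k+1}$. If $s=s_k$, take $l=j_k$. If $s>s_k$, the gain of cycle $s$ exceeds $\Lambda\beta^{-k}$, and hence exceeds the score of $\pi_{j,k}$, which is still the leading pair of $j$. By Lemma 2.2(i), the removed scenario leads some $l\ne j$. In both cases $v_l$ strictly decreases in cycle $s$, so $l$ changes at $k$.

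*Step 3: a list of pairs.* Put $\bar k_j:=\lfloor e_j\rfloor+r$. Divide $\{0,\dots,\bar k_j\}$ into maximal blocks $[k',k'']$ on which $\pi_{j,k}$ is constant. A pair stops being leading only by losing a member, so different blocks have different pairs. By (3.1) and (E3), all these pairs, over all $j$, are disjoint.

Call a block of component $j$ *marked* if a member of its pair has an entry in $[-4\beta,4\beta]$ in some component $l\ne j$. By (3.1) and (3.2), the pair of a block has width at most $2\Lambda\beta^{e_j-k'}$. If $k''\ge e_j$, its position has absolute value at most $4\beta^{k''-e_j}$.

The one- and two-dimensional marginal densities are bounded. Hence, for large $N$, two specified scenarios meet these requirements, including the mark if there is one, with probability at most $C\Lambda N^{-2}\beta^{\chi}$, where

$$\chi:=e_j-k'+(k''-e_j)_++\mathbb 1_{\rm marked}=(k''-k')+(e_j-k'')_++\mathbb 1_{\rm marked}.\tag{3.3}$$

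*Step 4: the sum of the exponents.* We distribute each $\chi$ among the indices $k$. A block gives one unit to each of $k',\dots,k''-1$, and gives $(e_j-k'')_++\mathbb 1_{\rm marked}$ to $k''$.

For $0\le k<\max_j\bar k_j$, let $m_k$ be the number of components with $k<\bar k_j$. Call $k$ *regular* if it lies in none of the intervals $(e_l-m,e_l+1)$. At most $m(m+1)$ indices are not regular. Every regular $k$ receives at least $m_k-1$, as the following two cases show.

- Suppose that some $l$ with $k\le e_l-m$ changes at $k$. Then a block of $l$ ends at $k$ and gives it at least $e_l-k\ge m$.
- Otherwise, every $l$ that changes at $k$ has $k\ge e_l+1$. Consider any $j\ne j_k$ with $k<\bar k_j$. If $j$ does not change at $k$, it gives one unit. If it does, its block ends at $k$. By (∗), and by (3.2) applied to $l$, this block is marked, so it again gives one unit.

Since $\sum_k(m_k-1)=\sum_j\bar k_j-\max_j\bar k_j\ge(m-1)r$, we obtain

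$$\sum_{\rm blocks}\chi\ \ge\ (m-1)\big(r-m(m+1)\big)=ra'.\tag{3.4}$$

*Step 5: the union bound.* The *type* of a list consists of the numbers $e_j$, the blocks and the marks. Each $\beta^{-e_j}$ is a power of two in $[1,\rho^{-m}]$, and $\bar k_j\le(m+1)r$. So there are at most $C\Lambda^m$ types, each with at most $C$ blocks.

Fix a type satisfying (3.4). There are at most $N^2$ choices of scenarios per block, and disjoint pairs are independent. Thus the sample contains disjoint pairs meeting all the requirements of this type with probability at most $(C\Lambda)^C\beta^{ra'}=(C\Lambda)^C\rho^{a'}$.

Summing over types and adding the exceptions of Step 1 bounds the limit superior by $C\Lambda^C\rho^{a'}$. This is at most $\rho^a$ for small $\rho$. □

*Remark 3.1.* The level $p$ plays no role in this proof. It uses only that $\xi$ has a continuous positive density, with continuous and bounded one- and two-dimensional marginal densities and continuous $\tilde f_j$.

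## 4. The best accuracy of dual methods

By Lemma 2.1, a nearly optimal convex combination must use at least one point close to $v^*$. Theorem 3.1 limits the chance of having such a point, and Lemma 2.3 shows that the limit is essentially attained.

**THEOREM 4.1 (Number of samples needed for accuracy $\eta$).** *Suppose that the assumptions of Section 2.1 hold.*

*(i) For every $a<(m-1)/2$ there is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0)$ and $T\ge1$,*

$$\limsup_{N\to\infty}\mathbb P[c_{N,T}\le c^*+\eta]\le T\eta^a.$$

*(ii) There are $c_1,\eta_1>0$ such that, for all $\eta\in(0,\eta_1)$ and $T\ge1$,*

$$\limsup_{N\to\infty}\mathbb P[c_{N,T}>c^*+\eta]\le2^{m-1}\exp\big(-c_1T\eta^{(m-1)/2}\big).$$

*Item (ii) holds even if each sample is queried only once, with $u=\mathbf 1$.*

*Proof.* By Lemma 2.2(i) and the Glivenko–Cantelli theorem,

$$\sup_v|F_N(v)-F(v)|\to0\quad\text{and}\quad\sup_{v\in\mathcal R_N}|F(v)-p|\to0\quad\text{in probability}.\tag{4.1}$$

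For (i), suppose that $c_{N,T}\le c^*+\eta$. By (2.2), one of the points generating the convex hull in (2.4) satisfies $\langle u^*,v-v^*\rangle\le\eta$. For small $\eta$, (2.3) and $F(v^s)>p$ exclude $v^s$. By (2.3) and (4.1), outside an event of vanishing probability this point lies within $\rho:=(2\eta/c_0)^{1/2}$ of $v^*$. Apply Theorem 3.1 to each sample, with an exponent in $(2a,m-1)$, and add the $T$ bounds.

For (ii), translate so that $v^*=0$, take $b=-\mathbf 1$, and write $v=(v_1,v')$. For small $\rho$ and $|v'|\le\rho$, the equation $F(v)=p$ defines a smooth function $v_1=\psi(v')$ with $\psi(0)=0$. Also, for some $\delta>0$ and all such $v'$,

$$F(-1,v')<p-\delta\quad\text{and}\quad F(1,v')>p+\delta.\tag{4.2}$$

Let $J_2\times\dots\times J_m$ be one of the $2^{m-1}$ cubes with each $J_j$ equal to $(-\rho,0)$ or $(0,\rho)$. Consider the event that the only pairs of width at most 2 are

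- one safe 1-pair with position in $(1,2)$ and width in $(1,2)$;
- for each $j\ge2$, one safe $j$-pair with position in $J_j$ and width less than 1.

By Lemma 2.4, its probability tends to

$$\exp\Big(-2\sum_j\int f_j^2\Big)\int_1^2\tilde f_1^2\ \prod_{j\ge2}\int_{J_j}\tilde f_j^2\ \ge\ c_2\rho^{m-1}$$

for some $c_2>0$. On this event, Lemma 2.3 applies with $u=\mathbf 1$ and $l=1$. By (4.1), (4.2) and $F_N(v(I_s))=1-s/N$, cycle $K$ falls in the phase where only $v_1$ changes, except with vanishing probability. The output then has $v'$ in the chosen cube and $v_1=\psi(v')+o(1)$.

Thus, with limiting probability at least $1-2^{m-1}e^{-c_2T\rho^{m-1}}$, the $T$ samples provide such an output for every cube. A set meeting every open orthant of $\mathbb R^{m-1}$ has the origin in its convex hull. So some convex combination $\bar v$ of these outputs has $\bar v'=0$. Taylor's formula for $\psi$ gives $\bar v\le v^*+C\rho^2\mathbf 1$ for large $N$.

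Put $\theta:=C\rho^2/\min_j(g_j(x^s)-v^s_j)$, which is below one for small $\rho$, and $x:=(1-\theta)x^*+\theta x^s$. Then

$$g(x)\ge(1-\theta)\bar v+\theta v^s\quad\text{and}\quad c(x)\le c^*+\theta\,(c(x^s)-c^*).$$

Taking $\rho$ to be a small multiple of $\sqrt\eta$ concludes the proof. □

*Remark 4.1 (Bundle methods).* Suppose that Algorithm 2 of [1] uses h1 with restoration as its oracle, on $T$ samples. Its primal limit points are feasible in (2.4). Hence the error in [1, Thm. 4.1] satisfies $\eta^\infty\ge c_{N,T}-c^*$, and for fixed $T$ it stays bounded away from zero in probability as $N\to\infty$.

*Remark 4.2 (Exact oracles).* The obstruction comes from the heuristic. If $\mathcal R_N$ is replaced by the set of all *p*-efficient points of $F_N$, then $c_{N,1}\to c^*$ in probability. The lower bound follows from Lemma 2.1. For the upper bound, every $x=(1-\theta)x^*+\theta x^s$ with $\theta\in(0,1]$ has $F(g(x))>p$, so $g(x)$ eventually dominates such a point.

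## 5. High reliability levels

We now compute the loss for a single sample in a model case. In this section $\xi$ is standard Gaussian, and $p=p_N$ satisfies

$$p_N\to1\quad\text{and}\quad M:=N(1-p_N)/m\to\infty.$$

### 5.1. The limit of the set of answers

Define $z$ by $1-\Phi(z)=(1-p_N)/m$. The heuristic commutes with the rescaling $v\mapsto z(v-z\mathbf 1)$. Let $\tilde{\mathcal R}_N$ be the image of $\mathcal R_N$. For independent Poisson processes $P_1,\dots,P_m$ of rate 2 on $\mathbb R$, put

$$\mathcal R_\infty:=\Big\{y\in\mathbb R^m:\ \sum_je^{-y_j}=m,\ \ y_j\in P_j\text{ for all but at most one }j\Big\}.$$

This set has finitely many points in every bounded region.

**THEOREM 5.1 (Limit of the output set).** *Fix $m\ge2$, and let $b:=-(1+\ln m)\mathbf 1$. The samples and the $P_j$ can be coupled so that, for all $R,\delta>0$, the following holds with probability tending to one. All points of $\tilde{\mathcal R}_N$ satisfy $y\ge b$, and every point of norm at most $R$ in either of the sets $\tilde{\mathcal R}_N$, $\mathcal R_\infty$ lies within $\delta$ of the other set.*

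*Proof.* Work in the rescaled variables, with $M^2$ in place of $N^2$ in widths and gains. Lemmas 2.2 and 2.3 are unaffected.

Multiplied by $N/M$, the density of a rescaled component converges to $e^{-y}$ and is bounded by $Ce^{-y}$. By the law of large numbers and monotonicity,

$$\frac NM\,(1-F_N(y))-\sum_je^{-y_j}\to0\quad\text{in probability, uniformly for }b\le y\le\infty.\tag{5.1}$$

In each component, about $e\,mM>K$ scenarios exceed $b_j$. So, with probability tending to one, all outputs satisfy $y\ge b$ and $\sum_je^{-y_j}=m+o(1)$.

Consider the pairs with position at least $b_j$ and width at most a fixed $W$. The overlap sums in the proof of Lemma 2.4 are now $O(1/M)$. The expected number of unsafe pairs is $O(1-p_N)$. Hence all these pairs are safe with probability tending to one, and they converge to $m$ independent Poisson processes of intensity $e^{-2y}dy\,dw$. By Skorokhod's theorem we may assume almost sure convergence, for every $W$.

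Call a point a *record* if no point of the same component has larger position and smaller width. In the variable $\tau=e^{-2y}/2$ the limit process has unit intensity, and its record times are Poisson with intensity $d\tau/\tau$; see [12, Sec. 4.3]. The record positions therefore form a Poisson process of rate 2. We take it as $P_j$, extended independently below $b_j$.

*Every bounded output is close to $\mathcal R_\infty$.* For large $W$, with probability as close to one as desired, each component has a safe pair of width at most $W$ and position greater than $R$. Consider a run with output $y$, $|y|\le R$. Let $\lambda$ be its smallest gain and $s$ the last cycle with that gain. Lemma 2.2(ii) gives $0<\lambda\le u_jW$ for all $j$. Hence all leading pairs in $I_{s-1}$ have width at most $W$, and they are safe.

The scenario removed in cycle $s$ leads a single component $l$. For $j\ne l$, the leading pair of $j$ survives to the end, because breaking it later would give a gain at most $\lambda$. This pair is a record, since a narrower pair at a larger position would give a gain below $\lambda$ by Lemma 2.2(ii). So $y_j$ is close to $P_j$ for all $j\ne l$, and (5.1) determines $y_l$ up to $o(1)$.

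*Every point of $\mathcal R_\infty$ is approximated.* Let $y\in\mathcal R_\infty$ have free component $l$. For $j\ne l$, let $w_j$ be the width of the record at $y_j$. Let $w_l$ be the smallest width in component $l$ at positions above $y_l$. Almost surely it remains the smallest at positions above $y_l-\epsilon$, for some $\epsilon\in(0,1)$.

Take $u_j=1/w_j$ for $j\ne l$ and $u_l=(1+\epsilon')/w_l$. For small $\epsilon'>0$ and large $N$, the corresponding sample pairs satisfy Lemma 2.3, with $b_l$ raised to $y_l-\epsilon/2$. By (5.1), the run stops during the phase where only component $l$ changes, at $y+o(1)$. Only finitely many points $y$ need to be considered. □

### 5.2. The usable share of the risk

Consider the problem

$$\min\{t:\ \mathbb P[\xi\le t\mathbf 1]\ge p_N\}.$$

Its solution has violation probability exactly $1-p_N$. The best decision obtainable by combining outputs of h1 is

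$$t_N:=\min\{t:\ t\mathbf 1\ge\bar v\text{ for some }\bar v\in\operatorname{conv}\mathcal R_N\}.$$

**THEOREM 5.2 (Exact loss in high dimension).** *In the setting of this section, let $\kappa:=4\ln(4/3)$. For every $\delta>0$,*

$$\lim_{m\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\left[\,\left|\frac{1-F(t_N\mathbf 1)}{1-p_N}-\frac1\kappa\right|>\delta\right]=0.$$

*Proof.* For fixed $t$, the ratio $(1-F((z+t/z)\mathbf 1))/(1-p_N)$ tends to $e^{-t}$, and it is monotone in $t$. It therefore suffices to show that $\tilde t_N:=z(t_N-z)$ concentrates at $\ln\kappa$. Below, $O_P$ and $o_P$ refer to $m\to\infty$.

Fix $t$, and let $t-A_j$ and $t+B_j$ be its two neighbors in $P_j$. The variables $A_j,B_j$ are independent exponentials of rate 2. Let $L_j$ be the decreasing affine function that agrees with $e^{-y}$ at these neighbors, and put $L(y):=\sum_jL_j(y_j)$. The ratio $A_j/(A_j+B_j)$ is uniform and independent of the Gamma variable $A_j+B_j$. Hence

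$$e^t\,\mathbb EL_j(t)=\mathbb E\,\frac{B_je^{A_j}+A_je^{-B_j}}{A_j+B_j}=\int_0^1(1-\alpha)\Big[\frac4{(2-\alpha)^2}+\frac4{(2+\alpha)^2}\Big]d\alpha=\kappa.$$

Consequently,

$$L(t\mathbf 1)=m\,(\kappa e^{-t}+o_P(1))\quad\text{and}\quad\max_je^{A_j}=O_P(\sqrt m).\tag{5.2}$$

Suppose first that $t<\ln\kappa$. By convexity, $L_j(y)\le e^{-y}$ on $P_j$, and $L_j(y)\le e^{-y}+e^{A_j-t}$ everywhere. Thus

$$L\le m+\max_je^{A_j-t}\quad\text{on }\mathcal R_\infty.$$

On $\{y\ge b\}$ we have $L(y)\to-\infty$ as $|y|\to\infty$. So Theorem 5.1 transfers this bound, increased by 1, to $\tilde{\mathcal R}_N$ and its convex hull, with probability tending to one as $N\to\infty$. If $\tilde t_N\le t$, the bound also holds at $t\mathbf 1$, because $L$ is decreasing. By (5.2) and $\kappa e^{-t}>1$, this has vanishing probability as $m\to\infty$.

Suppose next that $t>\ln\kappa$. Conditionally on the $P_j$, draw independent $Y_j\in\{t-A_j,t+B_j\}$ with mean $t$. The sum $H:=\sum_je^{-Y_j}$ has conditional mean $L(t\mathbf 1)$. Its conditional variance is at most

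$$e^{-2t}\Big(\max_je^{A_j}\Big)\sum_je^{A_j}=O_P(m^{3/2}).$$

By (5.2) and Chebyshev's inequality, the conditional probability $q$ of $\{H>m\}$ is $O_P(m^{-1/2})$.

When $H\le m$, lowering $Y_1$ until the sum equals $m$ gives a point of $\mathcal R_\infty$ below $Y$. Average these points conditionally on $\{H\le m\}$. The result is a finite convex combination of points of $\mathcal R_\infty$, whose $j$th entry is at most $t+A_jq/(1-q)$. This is $t+o_P(1)$ uniformly in $j$, since $\max_jA_j=O_P(\ln m)$. By Theorem 5.1, for every $\epsilon>0$ we have $\tilde t_N\le t+\epsilon$ with probability tending to one in the iterated limit. □

## Concluding Remarks

For the Gaussian problems considered here, no improvement of the dual algorithm makes the convex combination of greedy answers from one sample consistent. When accurate solutions are required, this justifies the mixed-integer phase of the on-demand oracles in [1]. Using several samples does reduce the error, at a rate that deteriorates quickly with $m$.

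Our bounds take $N\to\infty$ first, and the constants in Theorem 4.1 depend on the problem. We have not treated oracles that exchange scenarios or remove several at once. It also remains open whether Theorem 4.1(i) holds, up to a constant factor, with $a=(m-1)/2$.
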